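# Sharp Dependence on the Regularization Parameter in the Uniform Convergence of Empirical Sinkhorn Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the quotient sup-norm error of the empirical Sinkhorn potential depends on the regularization parameter $\varepsilon$. Suppose the first marginal has a density bounded above and below on a connected $d$-dimensional domain or manifold, the cost is Lipschitz, and the second marginal is arbitrary. Once the sample size $n$ exceeds an explicit power of $1/\varepsilon$, the error is at most of order $n^{-1/2}$ times $\varepsilon^{-1}$ for $d\le3$, $\varepsilon^{-1}\log(1/\varepsilon)$ for $d=4$, and $\varepsilon^{1-d/2}\sqrt{\log(1/\varepsilon)}$ for $d\ge5$. These rates are minimax optimal, logarithms included. No stability of the Sinkhorn map is assumed. We also find the optimal rate on connected metric spaces, and the optimal power of $\varepsilon$ for semiconcave costs such as the quadratic cost. The proof combines a Nash inequality, valid for all Gibbs kernels of the cost, with a leave-one-out expansion.

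## 1. Introduction

Let $\mathcal X,\mathcal Y$ be compact metric spaces, $c:\mathcal X\times\mathcal Y\to\mathbb R$ a continuous cost, and $\varepsilon>0$. The Sinkhorn potentials of $\alpha\in\mathcal P(\mathcal X)$ and $\beta\in\mathcal P(\mathcal Y)$ are the continuous functions $f,g$ for which $p(x,y)=e^{(f(x)+g(y)-c(x,y))/\varepsilon}$ satisfies
$$
\int p(x,y)\,\beta(dy)=1\quad(x\in\mathcal X),\qquad \int p(x,y)\,\alpha(dx)=1\quad(y\in\mathcal Y).\tag{1}
$$
They exist and are unique up to $(f,g)\mapsto(f+t,g-t)$; see [19]. By uniqueness and the Arzelà–Ascoli theorem, weak convergence of the marginals implies uniform convergence of the potentials modulo this shift.

Write $f_\varepsilon$ for the first potential of a pair $(\mu,\nu)$. Write $\widehat f_{\varepsilon,n}$ for that of the empirical measures $(\widehat\mu_n,\widehat\nu_n)$ of two independent i.i.d. samples of size $n$. The loss is $d_\infty([u],[v])=\frac12\operatorname{osc}(u-v)$.

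Belomestny [1, Theorem 4.4] bounds this loss by $n^{-1/2}$ times a polynomial in $1/\varepsilon$, assuming polynomial complexity of certain kernel classes and polynomial residual stability of the Sinkhorn map. He obtains unconditional polynomial bounds in two cases: costs whose nonseparable part vanishes with $\varepsilon$, and certain finite spaces. His lower bound concerns the first case. A fixed nonseparable cost on a continuous space is left open, and it is the subject of this paper.

**Contributions.** In all upper bounds, $\mathcal Y$ and $\nu$ are arbitrary. We state the results here at a fixed confidence level.

1. Let $\mu$ have a density bounded above and below on a connected Lipschitz domain or compact manifold of dimension $d$, and let $c$ be Lipschitz in $x$. For $n\gtrsim\varepsilon^{-2-\max(d,4)}\log^3(1/\varepsilon)$,
$$
d_\infty([\widehat f_{\varepsilon,n}],[f_\varepsilon])\lesssim\frac1{\sqrt n}\times
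\begin{cases}\varepsilon^{-1},&d\le3,\\ \varepsilon^{-1}\log(1/\varepsilon),&d=4,\\ \varepsilon^{1-d/2}\sqrt{\log(1/\varepsilon)},&d\ge5.\end{cases}\tag{2}
$$
With an explicit second-order term, the bound holds for every $n\ge2$. We also treat Hölder costs.

2. On any connected metric space with $\mu(B(x,t))\gtrsim t^d$, every Lipschitz cost has rate $\varepsilon^{1-2d}n^{-1/2}$.

3. For semiconcave costs on convex bodies, the factor multiplying $n^{-1/2}$ is $1$ for $d=1$, $\log(1/\varepsilon)$ for $d=2$, and $\varepsilon^{1-d/2}\sqrt{\log(1/\varepsilon)}$ for $d\ge3$.

4. We prove minimax lower bounds using costs that do not depend on $\varepsilon$. They match items 1 and 2 up to constants, including the dependence on the confidence level. For the quadratic cost they match item 3, exactly if $d=1$ and up to the displayed logarithms otherwise.

## 2. Literature overview

**Statistical rates.** Parametric rates for the entropic cost go back to [8, 17]. For potentials, [21] gives dimension-free bounds with exponential constants, and [10] treats a finitely supported marginal. Stromme [22] obtained polynomial constants when one marginal lives on an embedded manifold. González-Sanz, Nutz and Stromme [13, Theorem 1.3] bound the mean squared empirical $L^2$ error by $\varepsilon^{-(7d+4)}/n$, for Lipschitz costs and two marginals with bounded densities on convex sets. Minimax rates in $(n,\varepsilon)$ for the cost and the coupling density were found in [16]. A threshold at dimension four also occurs for unregularized potentials under smoothness and strong convexity [12].

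**Linearization and spectral gaps.** The linearized system (1) underlies the stability theory of [4] and the limit theorems of [9, 11]. The comparison of its quadratic form with that of a random walk with step $\varepsilon$ is used in [22, 13]. The use of Prékopa's theorem to improve this comparison is due to Delalande [6], and was extended to semiconcave costs in [5, 15]. We use both ideas.

**Tools from other areas.** We pass from a functional inequality to heat kernel decay by Nash's method [18, 7]. Our $L^1$ gradient estimate follows the test-function method of Boccardo and Gallouët [2]. The interpolation with biased Bernoulli variables adapts that of Ivanisvili, van Handel and Volberg [14].

**Positioning of the present work.** The argument of [1] multiplies the size of the empirical residual by a stability constant. Take the distance cost on the torus with uniform marginals. The kernel sections have size $\varepsilon^{-d}$, and the inverse of the linearized residual has norm at least of order $\varepsilon^{-2}$. Hence Theorem 4.4 and Proposition 4.6 of [1] can give no better than $\varepsilon^{-1-d}n^{-1/2}$. This product is wasteful, because the noise is largest at high frequencies and the instability is largest at low frequencies. Working with the Green function treats each scale separately and gives (2).

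## 3. Parametric Rates under a Nash Inequality

### 3.1 Gibbs Kernels and the Nash Profile

Define the pseudometric $d_c(x,x')=\varepsilon^{-1}\sup_y|c(x,y)-c(x',y)|$. For $\rho\in\mathcal P(\mathcal Y)$, let $\kappa_x=\kappa^\rho_x$ be the probability measure proportional to $e^{-c(x,y)/\varepsilon}\rho(dy)$, and set
$$
\mathcal E_{\alpha,\rho}(u)=\inf_v\iint(u(x)-v(y))^2\,\kappa^\rho_x(dy)\,\alpha(dx).
$$
Test functions are always bounded and measurable. For all marginals and all $\rho$, the definitions give
$$
|f(x)-f(x')|\le\varepsilon d_c(x,x'),\quad p(x,y)\le e^{2d_c(x,x')}p(x',y),\quad \kappa_x\le e^{2d_c(x,x')}\kappa_{x'}.\tag{3}
$$

**Definition 3.1.** Let $N\ge2$, $\gamma>0$ and $A\ge1$. The triple $(\mu,c,\varepsilon)$ has *Nash profile* $(N,\gamma)$ with constant $A$ if the following hold.

(i) We have $\sup d_c\le AN$, and $\mu\{x':d_c(x,x')\le t\}\ge t^A/(AN)$ for all $x\in\mathcal X$ and $0<t\le1$.

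(ii) For all $\rho$, all $u$ and all $s\ge1$,
$$
\operatorname{Var}_\mu(u)\le A\big[s\,\mathcal E_{\mu,\rho}(u)+Ns^{-\gamma}\|u\|_{L^1(\mu)}^2\big].\tag{4}
$$

The definition does not involve $\nu$, and Section 4 verifies it from the geometry. In this section it is in force, and the constants in $C$ and $\lesssim$ depend only on $A$ and $\gamma$. Put
$$
T=N^{1/\gamma},\qquad
V=\begin{cases}T^2,&\gamma<2,\\ N\log N,&\gamma=2,\\ N,&\gamma>2,\end{cases}\qquad
S=\begin{cases}\sqrt V,&\gamma<2,\\ \sqrt{V\log N},&\gamma\ge2.\end{cases}\tag{5}
$$
Note that $N\lesssim V$, $N\log N\lesssim S^2$ and $\log N\lesssim\sqrt T$.

By (i), a maximal set with mutual $d_c$-distances greater than $t\le1$ is a $t$-net with at most $AN(2/t)^A$ points. Fix the nearest-point partition of such a set for $t=1$. It has at most $CN$ *cells* $Q$, each of $d_c$-diameter at most $2$ and mass $\mu(Q)\gtrsim1/N$.

Call $\alpha$ *balanced* if $\frac12\le\alpha(Q)/\mu(Q)\le2$ for every cell. If $\alpha$ is balanced and $\beta$ is arbitrary, then (1) and (3) give $1\ge e^{-4}p(x,y)\alpha(Q)$ for $x\in Q$. Hence
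$$
\|p\|_\infty\lesssim N.\tag{6}
$$

### 3.2 The Green Function of the Linearized System

Fix $(\alpha,\beta)$ and let $\pi=p\cdot\alpha\otimes\beta$. We work on the disjoint union $\mathcal Z=\mathcal X\sqcup\mathcal Y$. Norms and inner products refer to $m=\alpha+\beta$, and functions on one side are extended by zero. Extend $p$ symmetrically to $\mathcal Z^2$, with value zero on pairs from the same side. Then
$$
PU(z)=\int p(z,z')U(z')\,m(dz')
$$
is a self-adjoint Markov operator.

Let $H_1$ equal $p-1$ on pairs from opposite sides and zero elsewhere, and let $H_t$ be its $t$-fold iterated kernel. Each $H_t$ is symmetric. The function $H_t(z,\cdot)$ lives on one side, where it equals the transition density of $P^t$ minus one. It therefore has integral zero and $L^1$ norm at most $2$. Moreover,
$$
H_{t+s}(z,\cdot)=P^sH_t(z,\cdot),\qquad H_{t+s}(z,z')=\langle H_t(z,\cdot),H_s(z',\cdot)\rangle.\tag{7}
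$$

**Lemma 3.2.** If $\alpha$ is balanced, then $\|H_t\|_\infty\le CNt^{-\gamma}e^{-t/(CT)}$ for all $t\ge1$. In particular, $\sum_tt\|H_t\|_\infty\lesssim V$.

Define $G=\sum_{t\ge1}H_t$ and $G_z=G(z,\cdot)$, so that $(I-P)G_z=H_1(z,\cdot)$. Let $\pi_z$ be the conditional law of $\pi$ given the coordinate $z$, that is, $\pi_x=\delta_x\otimes p(x,\cdot)\beta$ and $\pi_y=p(\cdot,y)\alpha\otimes\delta_y$. Put $\sigma=1_{\mathcal X}-1_{\mathcal Y}$. For $U$ on $\mathcal Z$ and $\Phi$ on $\mathcal X\times\mathcal Y$, set
$$
\nabla U(x,y)=U(x)-U(y),\qquad \nabla^*\Phi(z)=\sigma(z)\,\pi_z(\Phi).
$$
Then $\langle U,\nabla^*\Phi\rangle=\pi(\Phi\nabla U)$ and $\mathcal L:=I-P=\nabla^*\nabla$. Since $p>0$ on $\mathcal X\times\mathcal Y$, the kernel of $\mathcal L$ consists of the constants. If $m(w)=0$, the function
$$
\mathcal L^{-1}w(z):=w(z)-\tfrac12\alpha(w)\sigma(z)+\langle G_z,w\rangle\tag{8}
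$$
solves $\mathcal LU=w$. Indeed, $\mathcal L\sigma=2\sigma$, and $\mathcal L$ maps the last term to $Pw+\alpha(w)\sigma$.

**Lemma 3.3.** If $\alpha$ is balanced, then for every $z\in\mathcal Z$,
$$
\|G_z\|_\infty+\|G_z\|_2^2+\pi(|\nabla G_z|^2)\lesssim V,\qquad \pi(|\nabla G_z|)\lesssim\sqrt T.
$$
Moreover,
$$
|\mathcal L^{-1}\nabla^*\Phi(z)|\le\pi_z(|\Phi|)+\pi\big((1+|\nabla G_z|)|\Phi|\big)\lesssim\sqrt T\,\|\Phi\|_\infty.\tag{9}
$$

### 3.3 Deleting One Observation

Suppose that $\alpha$ and $\beta$ are finitely supported and that one of them is $\frac1k\sum_{j=1}^k\delta_{z_j}$. Let $(\alpha_j,\beta_j)$ be the pair obtained by deleting $z_j$ and renormalizing, with potentials $(f_j,g_j)$. Define $U_j=(f_j-f)/\varepsilon$ on $\mathcal X$ and $U_j=-(g_j-g)/\varepsilon$ on $\mathcal Y$. This determines $U_j$ up to one additive constant.

**Lemma 3.4.** Suppose that $\alpha$ and all $\alpha_j$ are balanced and that $k\ge CV$. Then, modulo constants,
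$$
U_j=-\frac{\sigma(z_j)}k\,G(\cdot,z_j)+R_j,
$$
where for every $\zeta\in\mathbb R^k$,
$$
\Big\|\sum_j\zeta_jR_j\Big\|_\infty\lesssim\frac{V\sqrt T}k\max_j|\zeta_j|.
$$

**Lemma 3.5.** Let $\alpha$ be balanced, and let $\xi_1,\dots,\xi_k$ be independent Bernoulli variables with mean $\theta\in(0,1)$. Put $\tau=\theta(1-\theta)$ and $\zeta_j=(\xi_j-\theta)/\tau$. For $q\ge1$,
$$
\bigg\|\sup_{x\in\mathcal X}\Big|\frac1k\sum_j\zeta_jG(x,z_j)\Big|\bigg\|_{L^q}\lesssim\frac{S+\sqrt{Vq}}{\sqrt{\tau k}}+\frac{V(q+\log N)}{\tau k}.
$$

### 3.4 The Main Theorem

For $\delta\in(0,1)$, put
$$
\ell=\log(e/\delta),\qquad n_\star=TV\ell\log^2(N\ell).
$$

**Theorem 3.6.** Let $(\mu,c,\varepsilon)$ have Nash profile $(N,\gamma)$ with constant $A$, and let $\nu$ be arbitrary. There is $C=C(A,\gamma)$ such that, if $n\ge CV\log(N/\delta)$, then with probability at least $1-\delta$,
$$
d_\infty([\widehat f_{\varepsilon,n}],[f_\varepsilon])\le C\varepsilon\left[\frac{S+\sqrt{V\ell}}{\sqrt n}+\frac{V(\sqrt T+\ell)\log n}{n}\right].\tag{10}
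$$
If $n\ge Cn_\star$, the second term can be omitted.

## 4. Verifiable Model Classes

**Definition 4.1.** We consider three classes. Each condition on $c(\cdot,y)$ is uniform in $y$.

- **(C)** The space $\mathcal X$ is connected, and $c(\cdot,y)$ is Lipschitz. For some real $d\ge1$ and $b_0>0$, we have $\mu(B(x,t))\ge b_0t^d$ for all $x\in\mathcal X$ and $0<t\le1$.
- **(H)** The space $\mathcal X$ is the closure of a bounded connected Lipschitz domain in $\mathbb R^d$, or a closed connected Riemannian $d$-manifold. The density of $\mu$ is bounded above and away from zero. The function $c(\cdot,y)$ is Hölder of order $a\in(0,1]$.
- **(S)** The space $\mathcal X\subset\mathbb R^d$ is a convex body. The density of $\mu$ is bounded above and away from zero. The function $c(\cdot,y)$ is Lipschitz, and $c(\cdot,y)-\Lambda|\cdot|^2$ is concave for some $\Lambda\ge0$.

In this section, constants depend only on $\mathcal X$ and the constants in Definition 4.1. They do not depend on $\varepsilon,n,\delta,\mathcal Y$ or $\nu$.

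**Theorem 4.2.** For $0<\varepsilon\le\frac12$, the classes have the following Nash profiles, with $A$ independent of $\varepsilon$. Consequently (10) holds, and for $n\ge Cn_\star$, with probability at least $1-\delta$,
$$
d_\infty([\widehat f_{\varepsilon,n}],[f_\varepsilon])\le C\,\frac{\varepsilon S+\varepsilon\sqrt{V\ell}}{\sqrt n}.
$$

| Class | $N$ | $\gamma$ | Order of $\varepsilon S$ |
|---|---|---|---|
| (C) | $\varepsilon^{-d}$ | $1/2$ | $\varepsilon^{1-2d}$ |
| (H), $d\le3$ | $\varepsilon^{-d/a}$ | $d/2$ | $\varepsilon^{1-2/a}$ |
| (H), $d=4$ | $\varepsilon^{-4/a}$ | $2$ | $\varepsilon^{1-2/a}\log(1/\varepsilon)$ |
| (H), $d\ge5$ | $\varepsilon^{-d/a}$ | $d/2$ | $\varepsilon^{1-d/(2a)}\sqrt{\log(1/\varepsilon)}$ |
| (S), $d=1$ | $\varepsilon^{-1}$ | $1$ | $1$ |
| (S), $d=2$ | $\varepsilon^{-2}$ | $2$ | $\log(1/\varepsilon)$ |
| (S), $d\ge3$ | $\varepsilon^{-d}$ | $d$ | $\varepsilon^{1-d/2}\sqrt{\log(1/\varepsilon)}$ |

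**Corollary 4.3.** In class (H) with $a=1$, for every $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
d_\infty([\widehat f_{\varepsilon,n}],[f_\varepsilon])\lesssim\frac{\varepsilon S+\varepsilon\sqrt{V\ell}}{\sqrt n}+\frac{V\ell\log n}n .
$$
Here $V=\varepsilon^{-\max(d,4)}$ for $d\ne4$, and $V\asymp\varepsilon^{-4}\log(1/\varepsilon)$ for $d=4$.

If $\nu$ and $c(x,\cdot)$ satisfy the hypotheses, exchanging the variables gives the same bounds for the second potential.

## 5. Matching minimax lower bounds for fixed costs

Estimators $\widehat f$ are now arbitrary measurable functions of the two samples. They may depend on $\mu$, $c$ and $\varepsilon$.

### 5.1 An explicit family of perturbations

**Lemma 5.1.** Let $P$ be the operator of $(\mu,\nu)$, and let $b$ be a function on $\mathcal Y$ with $\|b\|_\infty\le\frac12$. Put
$$
w_b=(1+b)\,P\Big(\frac1{1+Pb}\Big)\quad\text{on }\mathcal Y.
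$$
Then $\frac13\le w_b\le3$, and $\nu_b=w_b\nu$ is a probability measure. The first potential of $(\mu,\nu_b)$ is $f_\varepsilon-\varepsilon\log(1+Pb)$. Moreover,
$$
\|w_b-1\|_{L^2(\nu)}\le2\|(I-P^2)b\|_2+8\|b\|_\infty\langle b,(I-P^2)b\rangle^{1/2}.\tag{11}
$$

### 5.2 The minimax lower bounds

**Theorem 5.2.** Let $\mathcal X=\mathcal Y=\mathbb R^d/\mathbb Z^d$, let $\mu$ be uniform, and let $c(x,y)=|x-y|^a$, where $|\cdot|$ is the torus distance and $0<a\le1$. Take $N=\varepsilon^{-d/a}$ and $\gamma=d/2$ in (5). There are $c_1,\varepsilon_0>0$, depending only on $d$ and $a$, such that for $\varepsilon\le\varepsilon_0$, $\delta\le\frac18$ and $n\ge n_\star$,
$$
\inf_{\widehat f}\ \sup_{1/3\le d\nu/d\mu\le3}\mathbb P\left(d_\infty([\widehat f],[f_\varepsilon])\ge c_1\frac{\varepsilon S+\varepsilon\sqrt{V\ell}}{\sqrt n}\right)\ge\delta .
$$

Thus the rate for class (H) is optimal for every $d$ and $a$. The rate for class (C) is optimal too. To see this, give the circle the metric $|x-x'|^{1/d}$, and apply Theorem 5.2 in dimension one with $a=1/d$.

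**Theorem 5.3.** Let $\mathcal X=\mathcal Y=[-1,1]^d$, let $\mu$ be uniform, and let $c(x,y)=\frac12|x-y|^2$. There is $c_1=c_1(d)>0$ such that for $\varepsilon\le\frac12$, $\delta\le\frac18$ and $n\ge\varepsilon^{-d}\ell$,
$$
\inf_{\widehat f}\ \sup_{\nu\in\mathcal P(\mathcal Y)}\mathbb P\left(d_\infty([\widehat f],[f_\varepsilon])\ge c_1\,\varepsilon^{1-\max(d,2)/2}\sqrt{\ell/n}\right)\ge\delta .
$$

**Remark 5.4.** Connectedness cannot be dropped from class (C). Take two-point spaces with uniform marginals and $c=1_{\{x\ne y\}}$, and let $b$ take the values $\pm\frac12$. Then $Pb=\tanh(1/(2\varepsilon))\,b$. By Lemma 5.1, $\chi^2(\nu_b\mid\nu)\lesssim e^{-1/\varepsilon}$, while the two potentials are at distance of order $\varepsilon$. An error $o(\varepsilon)$ therefore requires exponentially many observations.

## 6. Conclusion

For a Lipschitz cost, connectedness and a lower mass bound on one marginal suffice for uniform convergence at rate $n^{-1/2}$ with polynomial dependence on $1/\varepsilon$. For $n\ge Cn_\star$, the empirical Sinkhorn potential attains the minimax rate over classes (C) and (H). Two questions remain open. We do not know whether the second-order term in (10), and hence the threshold $n_\star$, is optimal. In class (S) with $d\ge2$, a logarithmic gap separates the upper and lower bounds.

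## Appendix A. Proofs

### Proof of Lemma 3.2

*Step 1: transfer of (4) to $\alpha$.* Let $\bar u$ equal the $\alpha$-average $\bar u_Q$ of $u$ on each cell $Q$, and fix $x_Q\in Q$. For any $v$, using (3) twice and the balance condition,
$$
\begin{aligned}
\int_Q\!\int(u-v)^2d\kappa_x\,d\alpha
&\ge e^{-4}\Big[\int_Q(u-\bar u)^2d\alpha+\alpha(Q)\int(\bar u_Q-v)^2d\kappa_{x_Q}\Big]\\
&\gtrsim\int_Q(u-\bar u)^2d\alpha+\int_Q\!\int(\bar u-v)^2d\kappa_x\,d\mu .
\end{aligned}
$$
Hence $\|u-\bar u\|_{L^2(\alpha)}^2+\mathcal E_{\mu,\rho}(\bar u)\lesssim\mathcal E_{\alpha,\rho}(u)$. Also,
$$
\operatorname{Var}_\alpha u\le\|u-\bar u\|_{L^2(\alpha)}^2+2\operatorname{Var}_\mu\bar u,\qquad \|\bar u\|_{L^1(\mu)}\le2\|u\|_{L^1(\alpha)}.
$$
So (4) holds with $\alpha$ in place of $\mu$ and a constant $1\le A'\lesssim1$.

Choose $\rho\propto e^{g/\varepsilon}\beta$. Then $\kappa_x=p(x,\cdot)\beta$, the optimal $v$ is $Pu$, and
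$$
\mathcal E_{\alpha,\rho}(u)=\|u\|_2^2-\|Pu\|_2^2\le\|u\|_2^2-\|P^2u\|_2^2 .
$$

*Step 2: iteration.* Let $\phi$ be a function on $\mathcal X$ with $\alpha(\phi)=0$, $\|\phi\|_1\le2$ and $\|\phi\|_2^2\lesssim N$. Put $b_k=\|P^{2k}\phi\|_2^2$. Since $P$ preserves integrals and contracts $L^1$, Step 1 gives
$$
b_k\le A'\big[s(b_k-b_{k+1})+4Ns^{-\gamma}\big],\qquad s\ge1.
$$
Take $k_0=\lceil2\gamma A'\rceil$ and $s=(k+k_0)/(2\gamma A')$. Then
$$
b_{k+1}\le\Big(1-\frac{2\gamma}{k+k_0}\Big)b_k+\frac{2\gamma}{k+k_0}\,C_1N(k+k_0)^{-\gamma}.
$$
Since $1-\gamma/x\le(1+1/x)^{-\gamma}$, induction gives $b_k\le MN(k+k_0)^{-\gamma}$, where $M\ge2C_1$ is a constant large enough for the case $k=0$.

Next apply Step 1 with $s=(2A')^{1/\gamma}T$, and absorb the $L^1$ term using $\|P^{2k}\phi\|_1^2\le b_k$. This gives $b_{k+1}\le e^{-1/(CT)}b_k$. Using the polynomial bound for the first half of the steps and this bound for the second half,
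$$
\|P^t\phi\|_2^2\le CN(1+t)^{-\gamma}e^{-t/(CT)}.
$$
By (6), this applies to $\phi=H_1(y,\cdot)$ for $y\in\mathcal Y$ and to $\phi=H_2(x,\cdot)$ for $x\in\mathcal X$. Together with $\|H_1(x,\cdot)\|_2^2\lesssim N$, it yields
$$
\|H_t(z,\cdot)\|_2^2\le CNt^{-\gamma}e^{-t/(CT)}\qquad(z\in\mathcal Z,\ t\ge1).
$$
For $t\ge2$, the pointwise bound follows from (7) and Cauchy–Schwarz, splitting $t$ into two nearly equal parts. For $t=1$ it is (6). Summation gives the last assertion. $\square$

### Proof of Lemma 3.3

Lemma 3.2 gives $\|G_z\|_\infty\lesssim V$. By (7),
$$
\|G_z\|_2^2=\sum_{t\ge2}(t-1)H_t(z,z)\lesssim V.
$$
For every $U$,
$$
\pi(\nabla G_z\nabla U)=\langle H_1(z,\cdot),U\rangle\le2\|U\|_\infty.\tag{12}
$$
Taking $U=G_z$ gives $\pi(|\nabla G_z|^2)\lesssim V$.

For the $L^1$ bound, put $\vartheta=1/\gamma$. Interpolating between $L^1$ and $L^\infty$, and using $N=T^\gamma$,
$$
\|G_z\|_{1+\vartheta}\le2\sum_t\|H_t\|_\infty^{1/(1+\gamma)}\lesssim\sum_t(T/t)^{\gamma/(1+\gamma)}e^{-t/(CT)}\lesssim T.
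$$
Let $\chi(s)=\int_0^s(T+|t|)^{-1-\vartheta}dt$, so that $|\chi|\le\gamma T^{-\vartheta}$. Put
$$
B(x,y)=(T+|G_z(x)|+|G_z(y)|)^{1+\vartheta}.
$$
Then $\nabla G_z\,\nabla\chi(G_z)\ge|\nabla G_z|^2/B$. By Cauchy–Schwarz and (12),
$$
\pi(|\nabla G_z|)^2\le\pi(|\nabla G_z|^2/B)\,\pi(B)\lesssim T^{-\vartheta}\,T^{1+\vartheta}=T.
$$
Finally, (9) follows from (8), because $\alpha(\nabla^*\Phi)=\pi(\Phi)$ and $\langle G_z,\nabla^*\Phi\rangle=\pi(\Phi\nabla G_z)$. $\square$

### Proof of Lemma 3.4

We use only (6) and Lemma 3.3, along the segments from $(\alpha,\beta)$ to $(\alpha_j,\beta_j)$. Their conclusions are symmetric in the two sides, and balanced measures form a convex set. It therefore suffices to treat $z_j\in\mathcal Y$.

*Step 1: an a priori bound.* For $0\le\theta<1$, the measure $\beta^\theta=(1-\theta)\beta+\theta\beta_j$ has the same finite support as $\beta$. Let $F^\theta$ equal $f^\theta/\varepsilon$ on $\mathcal X$ and $-g^\theta/\varepsilon$ on $\mathcal Y$, for the pair $(\alpha,\beta^\theta)$.

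On the supports, (1) is the first-order condition of a smooth convex function with Hessian $U\mapsto\pi^\theta(|\nabla U|^2)$. This form is nondegenerate modulo constants. By the implicit function theorem, $F^\theta$ can be chosen $C^1$ in $\theta$ on the supports, and then on all of $\mathcal Z$ by (1). Differentiating (1) gives
$$
\mathcal L^\theta\dot F^\theta=\int H_1^\theta(\cdot,y)\,(\beta-\beta_j)(dy).
$$
Thus $\dot F^\theta=\int G^\theta(\cdot,y)(\beta-\beta_j)(dy)$ modulo constants. The total mass of $|\beta-\beta_j|$ is at most $2/k$. By Lemma 3.3 and continuity at $\theta=1$,
$$
\operatorname{osc}U_j\le\eta:=C_2V/k.
$$
We take $k$ large enough that $\eta\le1$.

*Step 2: an exact equation.* Let $h_j=\nabla U_j$, so that $|h_j|\le\eta$. The density for $(\alpha,\beta_j)$ is $p_j=pe^{h_j}$. Since $\beta=\frac{k-1}k\beta_j+\frac1k\delta_{z_j}$, the equations (1) for the two pairs give
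$$
\nabla^*(e^{h_j}-1)=\tfrac1k\big(p_j(\cdot,z_j)-1\big)1_{\mathcal X}=\tfrac1kH_1(\cdot,z_j)+s_j,\tag{13}
$$
where $s_j=\frac1k(p_j-p)(\cdot,z_j)1_{\mathcal X}$.

Pair (13) with $U_j$. Since $h(e^h-1)\ge h^2/2$ for $|h|\le1$, and $p_j(\cdot,z_j)\alpha$ is a probability measure,
$$
\pi(h_j^2)\le2\eta/k.\tag{14}
$$
Because $\alpha(s_j)=0$, we can write $s_j=\nabla^*\Phi_j$ with
$$
\Phi_j(x,y)=\frac{(e^{h_j(x,y)}-1)\,1_{\{y=z_j\}}}{k\beta(\{z_j\})}.
$$
The denominator is the multiplicity of $z_j$, so $\sum_j|\Phi_j|\le2\eta$. Put $\Psi_j=e^{h_j}-1-h_j$, which satisfies $0\le\Psi_j\le h_j^2$. Then (13) reads
$$
\mathcal LU_j=\tfrac1kH_1(\cdot,z_j)+\nabla^*(\Phi_j-\Psi_j).
$$
We fix the additive constant in $U_j$ so that
$$
U_j=\tfrac1kG(\cdot,z_j)+R_j,\qquad R_j=\mathcal L^{-1}\nabla^*(\Phi_j-\Psi_j).\tag{15}
$$

*Step 3: the square function.* Let $W=\sup_z\sum_jU_j(z)^2$, which is finite. Then $\sum_jh_j^2\le4W$. We bound the three contributions to (15).

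First, $k^{-2}\sum_jG(z,z_j)^2\le\|G_z\|_2^2/k\lesssim V/k$.

Second, (8) gives
$$
|\mathcal L^{-1}s_j(z)|\le\frac{2\eta}k\big[p(z,z_j)+(P|G_z|)(z_j)\big].
$$
The sum of the squares is at most $8\eta^2k^{-1}(\|p(z,\cdot)\|_2^2+\|G_z\|_2^2)\lesssim V/k$.

Third, by (9) and Cauchy–Schwarz,
$$
|\mathcal L^{-1}\nabla^*\Psi_j(z)|^2\le2\eta^2\pi_z(h_j^2)+2\pi(h_j^2)\,\pi\big((1+|\nabla G_z|)^2h_j^2\big).
$$
By (14) and Lemma 3.3, the sum over $j$ is at most $C(\eta^2+\eta V/k)W$.

Altogether, $W\le CV/k+C(V/k)^2W$. Hence $W\lesssim V/k$ when $k/V$ is large enough.

*Step 4: the remainder.* We now have
$$
\Big\|\sum_j\zeta_j(\Phi_j-\Psi_j)\Big\|_\infty\le(2\eta+4W)\max_j|\zeta_j|\lesssim\frac Vk\max_j|\zeta_j|.
$$
Applying (9) to (15) finishes the proof. $\square$

### Proof of Lemma 3.5

Write $Z(\phi)=\frac1k\sum_j\zeta_j\phi(z_j)$. The $\zeta_j$ are centered, with $\mathbb E\zeta_j^2=1/\tau$ and $|\zeta_j|\le1/\tau$. Bernstein's inequality in moment form [3, Chapter 2] gives
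$$
\|Z(\phi)\|_{L^q}\lesssim\|\phi\|_2\sqrt{\frac q{\tau k}}+\|\phi\|_\infty\frac q{\tau k}.\tag{16}
$$
Let $K=\lfloor\log_2T\rfloor$ if $\gamma<2$, and $K=0$ otherwise. Put $G^{(i)}=\sum_{t\le2^i}H_t$ for $i<K$, and $G^{(K)}=G$. With $P$ acting on the first variable,
$$
G=H_1+\sum_{i=0}^KP^{2^i}G^{(i)}.
$$

*The term $H_1$.* By (6), $\|H_1(x,\cdot)\|_2\lesssim\sqrt N$ and $\|H_1(x,\cdot)\|_\infty\lesssim N$. If $d_c(x,x')\le2$, then (3) gives
$$
|H_1(x,\cdot)-H_1(x',\cdot)|\lesssim d_c(x,x')\,p(x,\cdot).
$$
So the increments obey the same two bounds, multiplied by $d_c(x,x')$.

Chain along $2^{-i}$-nets, $i\ge0$, whose log-cardinalities are at most $C(\log N+i)$. The $L^q$ norm of a maximum of $M$ variables is at most $e$ times their largest $L^{q+\log M}$ norm. Hence (16) gives
$$
\Big\|\sup_x|Z(H_1(x,\cdot))|\Big\|_{L^q}\lesssim\sum_{i\ge0}2^{-i}\left[\sqrt{\frac{N(q+\log N+i)}{\tau k}}+\frac{N(q+\log N+i)}{\tau k}\right].
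$$
This is within the claimed bound, since $N\lesssim V$ and $N\log N\lesssim S^2$.

*The other terms.* By Lemma 3.2 and (7),
$$
\|G^{(i)}(z,\cdot)\|_\infty+\|G^{(i)}(z,\cdot)\|_2^2\lesssim V_i:=V\,2^{-(2-\gamma)(K-i)}.
$$
The kernel of $P^{2^i}$ is at most $N_i:=CN2^{-i\gamma}$, and $N_i\ge1$. Put $\phi_i(z)=Z(G^{(i)}(z,\cdot))$ and $q_i=q+\log(2N_i)$. Jensen's inequality gives
$$
\|P^{2^i}\phi_i\|_\infty^{q_i}\le N_i\int|\phi_i|^{q_i}dm.
$$
Since $m$ has mass $2$, it follows that
$$
\big\|\,\|P^{2^i}\phi_i\|_\infty\big\|_{L^q}\le e\sup_z\|\phi_i(z)\|_{L^{q_i}}\lesssim\sqrt{\frac{V_iq_i}{\tau k}}+\frac{V_iq_i}{\tau k}.
$$
If $\gamma\ge2$, there is one term, and $q_0\lesssim q+\log N$. If $\gamma<2$, then $q_i\lesssim q+K-i$, and the sum over $i$ is at most $C[\sqrt{Vq/(\tau k)}+Vq/(\tau k)]$. $\square$

### Proof of Theorem 3.6

We work in the separable Banach space $C(\mathcal X)/\mathbb R$ with norm $\|\cdot\|=\frac12\operatorname{osc}$. Let $F_{k,k'}$ be the class of $f/\varepsilon$ for the pair $(\widehat\mu_k,\widehat\nu_{k'})$. By (3) and Definition 3.1(i), any two such classes are at distance at most $AN$.

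Let $\Omega_k$ be the event that $|\widehat\mu_k(Q)/\mu(Q)-1|\le\frac14$ for all cells. By Chernoff's bound and the assumption on $n$,
$$
\mathbb P(\Omega_k^c)\le CNe^{-k/(CN)}\le\delta k^{-3}\qquad(k\ge n).\tag{17}
$$
Also $k\mu(Q)\ge4$ for $k\ge n$. So on $\Omega_k$, the measure $\widehat\mu_k$ and all its leave-one-out versions are balanced.

*Bias.* Let $k\ge n$. By exchangeability, each of the differences
$$
\mathbb EF_{k,k}-\mathbb EF_{k+1,k},\qquad \mathbb EF_{k+1,k}-\mathbb EF_{k+1,k+1}
$$
equals $\frac1{k+1}\mathbb E\sum_j[U_j|_{\mathcal X}]$, where $j$ runs over the sample being shortened. Since $G_z$ has integral zero on each side, $\sum_jG(\cdot,z_j)=0$. Lemma 3.4 with $\zeta\equiv1$, together with (17), bounds both differences by $CV\sqrt T/k^2$.

Almost surely $F_{k,k}\to[f_\varepsilon/\varepsilon]$, and the convergence is bounded. Summing over $k\ge n$ gives
$$
\|\mathbb EF_{n,n}-[f_\varepsilon/\varepsilon]\|\lesssim V\sqrt T/n.\tag{18}
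$$

*Fluctuation.* Let $\omega$ be the vector of all $2n$ observations, and write $F(\omega)=F_{n,n}$. Let $\omega'$ be an independent copy of $\omega$. Let $\xi_1,\dots,\xi_{2n}$ be independent Bernoulli variables with mean $\theta$, independent of both. Define $\omega^\xi_j=\omega_j$ if $\xi_j=1$, and $\omega_j^\xi=\omega_j'$ otherwise. Then $\omega^\xi$ has the law of $\omega$ and is independent of $\xi$.

The function $M_\theta=\mathbb E[F(\omega^\xi)\mid\omega]$ is a polynomial in $\theta$, with $M_0=\mathbb EF$ and $M_1=F(\omega)$. Differentiating the Bernoulli weights gives
$$
M_\theta'=\mathbb E\Big[\sum_j\zeta_jF(\omega^\xi)\Bigm|\omega\Big],\qquad \zeta_j=\frac{\xi_j-\theta}{\tau},\quad\tau=\theta(1-\theta).
$$
Let $F^{(j)}$ be the class computed without observation $j$. The variable $F^{(j)}(\omega^\xi)$ does not depend on $\xi_j$, so it can be subtracted in the $j$-th term. Hence
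$$
\|M'_\theta\|\le\mathbb E[\Xi_\theta\mid\omega],\qquad \Xi_\theta=\Big\|\sum_j\zeta_j\big(F-F^{(j)}\big)(\omega^\xi)\Big\|.
$$
Let $\Omega$ be the event $\Omega_n$ for the sample $\omega^\xi$. Condition on $\omega^\xi$, and apply Lemmas 3.4 and 3.5 to each of the two samples. Since $|\zeta_j|\le1/\tau$ and $\log N\lesssim\sqrt T$,
$$
\|\Xi_\theta1_\Omega\|_{L^\ell}\lesssim\frac{S+\sqrt{V\ell}}{\sqrt{\tau n}}+\frac{V(\sqrt T+\ell)}{\tau n}.\tag{19}
$$
Since $\mathbb E|\zeta_j|=2$, (17) gives $\mathbb E[\Xi_\theta1_{\Omega^c}]\le4AN\delta/n^2$.

Put $\theta_0=n^{-2}$. At $\theta=\theta_0$, all $\xi_j$ vanish except with probability at most $2/n$. Thus $\|M_{\theta_0}-M_0\|\le2AN/n$, and likewise $\|M_1-M_{1-\theta_0}\|\le2AN/n$. Therefore
$$
\|F-\mathbb EF\|\le4AN/n+I_1+I_2,
$$
where $I_1$ and $I_2$ are the integrals over $[\theta_0,1-\theta_0]$ of $\mathbb E[\Xi_\theta1_\Omega\mid\omega]$ and $\mathbb E[\Xi_\theta1_{\Omega^c}\mid\omega]$.

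On this interval, $\int\tau^{-1/2}d\theta\le4$ and $\int\tau^{-1}d\theta\le4\log n$. By the inequalities of Minkowski and Jensen and by (19), $\|I_1\|_{L^\ell}$ is at most a constant times the bracket in (10). Markov's inequality gives
$$
\mathbb P(I_1>e\|I_1\|_{L^\ell})\le e^{-\ell}=\delta/e,\qquad \mathbb P(I_2>8AN/n^2)\le\delta/2.
$$
Together with (18) and $N\lesssim V$, this proves (10).

Finally, $n\ge Cn_\star$ implies both the first condition on $n$ and $n/\log^2n\gtrsim TV\ell$. The second term in the bracket is then at most a constant times $\sqrt{V\ell/n}$. $\square$

### Proof of Theorem 4.2

Set $a=1$ in classes (C) and (S). Put $r=\varepsilon^{1/a}$, so that $N=r^{-d}$. In every class, $\mu(B(x,t))\gtrsim t^d$ for $t\le1$, and $d_c\lesssim(d_{\mathcal X}/r)^a$. In particular $\sup d_c\lesssim1/\varepsilon\le N$. This proves Definition 3.1(i).

For (ii), fix $\rho,u,v$. Norms now refer to $\mu$, and $u_B$ is the $\mu$-average of $u$ on $B$. Put
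$$
\mathsf D(B)=\int_B\int(u(x)-v(y))^2\kappa_x(dy)\,\mu(dx),\qquad \mathsf D=\mathsf D(\mathcal X).
$$
We must prove (4) with $\mathsf D$ in place of $\mathcal E_{\mu,\rho}(u)$. For $s\ge T$, it suffices to show that $\operatorname{Var}_\mu u\lesssim T\,\mathsf D$.

If $\operatorname{diam}B\le8r$ and $x_0\in B$, then $\kappa_x\gtrsim\kappa_{x_0}$ on $B$ by (3). Also $\int_B(u-v(y))^2d\mu\ge\int_B(u-u_B)^2d\mu$ for each $y$. Hence
$$
\int_B(u-u_B)^2d\mu\lesssim\mathsf D(B).\tag{20}
$$
Let $\{x_i\}$ be a maximal set with mutual distances greater than $r$.

*Class (C).* Let $E_i$ be the nearest-point cells of $\{x_i\}$. Each has mass $\gtrsim1/N$. Let $\bar u=u_{E_i}$ on $E_i$. By (20), $\|u-\bar u\|_2^2\lesssim\mathsf D$.

Join two cells when their centers are within distance $2r$. This graph is connected, because the closed balls $B(x_i,r)$ cover the connected space $\mathcal X$. For adjacent cells, (20) gives
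$$
(u_{E_i}-u_{E_j})^2\lesssim N\,\mathsf D(E_i\cup E_j).
$$
By Cauchy–Schwarz along a simple path, the oscillation of $\bar u$ on a connected family of at most $k$ cells is at most $C\sqrt{kN\mathsf D}$. Taking all cells gives $\operatorname{Var}_\mu u\lesssim N^2\mathsf D=T\mathsf D$.

Now let $1\le s\le N^2$ and $k=\lceil\sqrt s\rceil$. Starting at a cell where $|\bar u|$ is largest, grow a connected family until it has $k$ cells or covers $\mathcal X$. Its mass is $\gtrsim k/N$, so $|\bar u|\lesssim(N/k)\|u\|_1$ on one of its cells. Thus
$$
\|\bar u\|_2^2\le\|u\|_1\|\bar u\|_\infty\lesssim\frac Nk\|u\|_1^2+\|u\|_1\sqrt{kN\mathsf D}\lesssim\frac Nk\|u\|_1^2+k^2\mathsf D .
$$
This proves (4) with $\gamma=\frac12$.

*Class (H).* On such a domain or manifold, the Gagliardo–Nirenberg and Poincaré inequalities give the classical Nash inequality: for Lipschitz $\phi$,
$$
(\operatorname{Var}_\mu\phi)^{1+2/d}\lesssim\|\operatorname{grad}\phi\|_2^2\,\|\phi\|_1^{4/d}.
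$$
By Young's inequality, for every $R>0$,
$$
\operatorname{Var}_\mu\phi\lesssim R^2\|\operatorname{grad}\phi\|_2^2+R^{-d}\|\phi\|_1^2.\tag{21}
$$
The balls $B_i=B(x_i,r)$ and $B_i^*=B(x_i,4r)$ have mass comparable to $r^d$ and bounded overlap. Normalize the functions $(2-d_{\mathcal X}(\cdot,x_i)/r)_+$ to a partition of unity $\chi_i$. Then $|\operatorname{grad}\chi_i|\lesssim1/r$. Put $\phi=\sum_i\chi_iu_{B_i}$, so that $\|\phi\|_1\lesssim\|u\|_1$.

If $\chi_i$ does not vanish identically on $B_j$, then $B_i\subset B_j^*$. So, almost everywhere on $B_j$,
$$
|\phi-u_{B_j^*}|^2+r^2|\operatorname{grad}\phi|^2\lesssim r^{-d}\int_{B_j^*}(u-u_{B_j^*})^2d\mu.
$$
Integrating over $B_j$, summing, and using (20) gives
$$
\|u-\phi\|_2^2+r^2\|\operatorname{grad}\phi\|_2^2\lesssim\mathsf D.
$$
Now (21) with $R=r\sqrt s$ proves (4) with $\gamma=d/2$.

*Class (S).* Subtracting $\Lambda|x|^2$ from $c$ leaves $\kappa_x$ unchanged. We may therefore assume that $c(\cdot,y)$ is concave and Lipschitz. Then
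$$
\varphi(t,x)=\varepsilon\log\int e^{(tv(y)-c(x,y))/\varepsilon}\rho(dy)
$$
is jointly convex in $(t,x)$ and uniformly Lipschitz in $x$. At $t=0$,
$$
\partial_t\varphi=\kappa_x(v)=:w(x),\qquad \partial_t^2\varphi=\varepsilon^{-1}\operatorname{Var}_{\kappa_x}(v).
$$
Let $B\subset\mathcal X$ be a convex body of diameter at most $2R$, where $R\ge\varepsilon$. Prékopa's theorem [20] states that marginals of log-concave functions are log-concave. So $t\mapsto\log\int_Be^{-\varphi(t,x)/R}dx$ is concave. Its second derivative at zero gives
$$
\operatorname{Var}_\lambda(w)\le\frac R\varepsilon\int\operatorname{Var}_{\kappa_x}(v)\,\lambda(dx),
$$
where $\lambda$ is the probability measure proportional to $1_Be^{-\varphi(0,x)/R}dx$.

The oscillation of $\varphi(0,\cdot)/R$ on $B$ is bounded, so $\lambda$ is comparable to $\mu(\cdot\mid B)$. Since $\mathsf D(B)=\int_B[(u-w)^2+\operatorname{Var}_{\kappa_x}(v)]\,d\mu$, we obtain
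$$
\int_B(u-u_B)^2d\mu\lesssim\frac R\varepsilon\,\mathsf D(B).\tag{22}
$$
Taking $B=\mathcal X$ gives $\operatorname{Var}_\mu u\lesssim\mathsf D/\varepsilon=T\mathsf D$.

For $1\le s\le1/\varepsilon$, put $R=s\varepsilon$. The Voronoi cells in $\mathcal X$ of a maximal $R$-separated set are convex, have diameter at most $2R$, and have mass $\gtrsim R^d$. Summing (22) over them gives
$$
\|u\|_2^2\lesssim s\,\mathsf D+R^{-d}\|u\|_1^2=s\,\mathsf D+Ns^{-d}\|u\|_1^2.
$$
This proves (4) with $\gamma=d$.

The rates now follow from Theorem 3.6 and (5). $\square$

### Proof of Corollary 4.3

Here $\varepsilon\sqrt T=1$, so (10) gives the claim when $n\ge CV\log(N/\delta)$. Otherwise $V\ell\log n/n\gtrsim1$. For $n\le N$ this follows from $N\lesssim V$, and for $n>N$ from $\ell\log n\gtrsim\log(N/\delta)$. In that case the claim holds because the loss is bounded by a constant, by (3). $\square$

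### Proof of Lemma 5.1

The measure
$$
p(x,y)\,\frac{1+b(y)}{1+Pb(x)}\,\mu(dx)\,\nu(dy)
$$
has marginals $\mu$ and $\nu_b$, and the displayed ratio lies in $[\frac13,3]$. Its density with respect to $\mu\otimes\nu_b$ is $p(x,y)/(1+Pb(x))$ times a function of $y$. This identifies the potential.

Let $\Delta(x,y)=b(y)-Pb(x)$. Then
$$
w_b(y)-1=\int\left[\frac{\Delta}{1+b(y)}+\frac{\Delta^2}{(1+b(y))(1+Pb(x))}\right]p(x,y)\,\mu(dx).
$$
We have $\pi_y(\Delta)=(I-P^2)b(y)$, $|\Delta|\le2\|b\|_\infty$ and $\pi(\Delta^2)=\langle b,(I-P^2)b\rangle$. Jensen's inequality now gives (11). $\square$

### Proof of Theorem 5.2

We use the standard testing bounds [23, Chapter 2]. Suppose that $M$ models have potentials at mutual distance at least $2s$, and sample laws at mutual Kullback–Leibler divergence at most $K$. Then, under one of these models, any given estimator has error at least $s$ with probability at least
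$$
\tfrac14e^{-K}\quad(M=2),\qquad 1-\frac{K+\log2}{\log M}\quad(M\ge3).\tag{23}
$$
For $\delta\le\frac18$, the first quantity is at least $\delta$ whenever $K\le\ell/5$. For the measures of Lemma 5.1,
$$
\mathrm{KL}(\nu_b\mid\nu_{b'})\le3\|w_b-w_{b'}\|_{L^2(\nu)}^2.
$$
Moreover, if $Pb-Pb'$ is at least $t>0$ at one point and nonpositive at another, then the corresponding potentials are at distance at least $\varepsilon t/3$.

*The perturbation.* Start from $\nu=\mu$, and put $r=\varepsilon^{1/a}$, so that $T=r^{-2}$. The operator $P$ is convolution with the even probability density proportional to $e^{-(|z|/r)^a}$. This density has second moment $O(r^2)$. Its Fourier coefficients therefore satisfy
$$
1-Cr^2|j|^2\le\widehat p_j\le1,\qquad j\in\mathbb Z^d.
$$
Choose $R\asymp1/r$ such that $\widehat p_j\ge\frac12$ for $|j|\le R$. By the choice of $\varepsilon_0$, we may assume that $R$ is large.

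Let $J=\{\pm e_1\}$ if $d\le3$, and $J=\{j:\sqrt R\le|j|\le R\}$ if $d\ge4$. With $\lambda_j=(r|j|)^{-4}$, we have $\sum_{j\in J}\lambda_j\asymp V$ in every dimension. Define the real even function
$$
b(y)=V^{-1/2}\sum_{j\in J}\lambda_j\cos(2\pi j\cdot y).
$$
It has mean zero, and direct summation and Parseval's identity give
$$
\|b\|_\infty\lesssim\sqrt V,\quad Pb(0)\gtrsim\sqrt V,\quad\|(I-P^2)b\|_2\lesssim1,\quad\langle b,(I-P^2)b\rangle\lesssim T.
$$
If $|\theta|\sqrt{TV}$ is below a small constant, Lemma 5.1 applies to $\theta b$ and gives $\|w_{\theta b}-1\|_{L^2(\nu)}\lesssim|\theta|$. The same holds for all translates of $b$.

*Two hypotheses.* Use $\pm\theta b$ with $\theta=c_2\sqrt{\ell/n}$ and $c_2$ small. This is admissible because $n\ge n_\star$. The sample divergences are at most $\ell/5$, and the potentials are at distance $\gtrsim\varepsilon\theta\sqrt V$. By (23), the error is $\gtrsim\varepsilon\sqrt{V\ell/n}$ with probability at least $\delta$. This finishes the case $d\le3$, where $S=\sqrt V$.

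*Many hypotheses.* Let $d\ge4$. Then
$$
\|Pb\|_2^2\lesssim\max_{j\in J}\lambda_j\le r^{-4}R^{-2}\lesssim r^2V.
$$
By Chebyshev's inequality, the symmetric set $E=\{z:Pb(z)>Pb(0)/2\}$ has measure $O(r^2)$. We can therefore choose greedily $M=\lceil1/r\rceil\ge16$ points $z_i$ with $z_i-z_{i'}\notin E$ for $i\ne i'$.

Put $b_i=b(\cdot-z_i)$. The difference $Pb_i-Pb_{i'}$ is at least $Pb(0)/2$ at $z_i$ and negative at $z_{i'}$. Use the hypotheses $\theta b_i$ with $\theta=c_2\sqrt{\log N/n}$, which is again admissible. For small $c_2$, the sample divergences are at most $\frac14\log M$. By (23), the error is
$$
\gtrsim\varepsilon\sqrt{V\log N/n}=\varepsilon S/\sqrt n
$$
with probability at least $\frac12$. Taking the larger of the two lower bounds proves the theorem. $\square$

### Proof of Theorem 5.3

*The case $d\ge2$.* For $y\in\{-1,0,1\}^d$, let
$$
\kappa_x(\{y\})=\frac{e^{x\cdot y/\varepsilon}}{\prod_i(1+2\cosh(x_i/\varepsilon))},\qquad\nu=\int\kappa_x\,\mu(dx).
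$$
The coupling $\mu(dx)\kappa_x(dy)$ has the form required in (1) for the quadratic cost. Since $1+2\cosh t\ge e^{|t|}$, we have $\nu(\{0\})\le\varepsilon^d$.

Apply Lemma 5.1 with $b=\theta1_{\{0\}}$, where $0<\theta\le\frac12$. Then $\|w_b-1\|_{L^2(\nu)}\le6\theta\varepsilon^{d/2}$. Also $Pb(0)=3^{-d}\theta$, whereas $Pb(1,\dots,1)\le8^{-d}\theta$. The potentials for $\nu$ and $\nu_b$ are therefore at distance $\gtrsim\varepsilon\theta$. Take $\theta=c_2\sqrt{\ell/(n\varepsilon^d)}$ with $c_2$ small, and apply (23).

*The case $d=1$.* For $|\theta|\le\frac12$, let $\kappa_x^\theta(\{\pm1\})\propto e^{\pm(x-\theta)/\varepsilon}$ and $\nu^\theta=\int\kappa^\theta_x\,\mu(dx)$. The first potential of $(\mu,\nu^\theta)$ is
$$
f^\theta(x)=\tfrac12x^2-\varepsilon\log\cosh\frac{x-\theta}\varepsilon .
$$
We have
$$
\Big|\nu^\theta(\{1\})-\frac12\Big|=\frac14\Big|\int_{-1}^1\tanh\frac{x-\theta}\varepsilon\,dx\Big|\le\frac{|\theta|}2,
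$$
so $\mathrm{KL}(\nu^\theta\mid\nu^{-\theta})\lesssim\theta^2$. For $\theta>0$, the function $f^\theta-f^{-\theta}$ vanishes at $0$. At $1$ it equals
$$
\int_{1-\theta}^{1+\theta}\tanh(s/\varepsilon)\,ds\ge2\theta\tanh1.
$$
Take $\theta=c_2\sqrt{\ell/n}$ with $c_2$ small, and apply (23). $\square$
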